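\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbf{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\erf}{\operatorname{erf}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1.}}

\title{Self-Inversive Symmetry, Unitarity\\
and the Roots of Random Secular Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the periodic-orbit quantization of a chaotic map of dimension $N$, the
secular polynomial is built from the first $N/2$ traces and completed by the
self-inversive symmetry. We determine where its roots go in two random models.
In the first, the traces are those of the circular $\beta$-ensemble plus
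independent Gaussian errors. In the second, they are independent Gaussian
variables with the variances of the diagonal approximation. For $\beta\le2$,
which includes the orthogonal and unitary classes, the fraction of roots on
the unit circle tends to zero in the second model, and also in the first if
the errors amount to a fixed fraction of the level spacing, however small. For
independent Gaussian coefficients of equal variance this fraction is
$1/\sqrt3$. We obtain the limiting radial law of the roots and the accuracy
needed to keep them on the circle. In the first model the construction is
stable if $\beta>2$, or if the cutoff is smoothed over a range proportional to
$N$. The loss of levels is not inherent in the data. For every circular
$\beta$-ensemble, if unitarity itself is imposed, the determinant and
$(1/2-o(1))N$ traces with vanishing errors locate almost all levels to a
vanishing fraction of their spacing. No method locates more than $2m+o(N)$
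levels with this precision from the determinant and the first $m$ exact
traces.
\end{abstract}

\section{Introduction}

The levels of a classically chaotic system can be computed semiclassically from
finitely many periodic orbits. For a quantum map or a transfer operator of
dimension $N$, one approximates the first $N/2$ traces by sums over orbits and
converts them into half of the coefficients of the secular polynomial. The
functional equation supplies the other half. This is the Riemann--Siegel
lookalike rule \cite{bk1,bogo,ds} (see \cite{ms} for a recent review), and
$N/2$ is half of the Heisenberg time. With exact traces the rule is exact.
With approximate traces it produces a self-inversive polynomial whose roots
need not lie on the unit circle $\cC$, and each pair of roots that leaves
$\cC$ is a pair of lost levels.

Bogomolny, Bohigas and Leb{\oe}uf \cite{bbl} asked how much of unitarity this
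symmetry restores. They took the coefficients to be independent Gaussian
variables and found, for equal variances, a fraction $1/\sqrt3$ of the roots
on $\cC$ (see also \cite{dun}). They concluded that correlations between the
coefficients would have to be included in order to do better. The fluctuations
of this fraction are now understood \cite{gw}, and the ensemble restricted to
polynomials with all roots on $\cC$ has been related to the circular
orthogonal ensemble \cite{fms}. It is also known that a fixed real linear
combination of independent $SU(N)$ characteristic polynomials has almost all
its roots on $\cC$ \cite{bhnn}. On the other hand, Haake et al.\
\cite{haake} observed that the nearly independent variables are the traces,
and that Newton's identities make the coefficients strongly dependent. The
size and the distribution of such coefficients have since been studied
\cite{nps,sz}. To our knowledge, the roots of the polynomials built from them
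by the semiclassical rule have not been located.

Our aim is to answer the question of \cite{bbl} with the traces as the basic
variables. We work within random matrix theory, with the circular ensemble of
index $\beta$. Section 2 defines the rule and two models for its input: true
traces with Gaussian errors, and independent Gaussian traces.

In Section 3 we give the radial distribution of the roots for $\beta\le2$. The
correlations between the coefficients turn out to work against unitarity. With
a cutoff of width $o(N)$ and errors of any fixed size in units of the level
spacing, the fraction of roots on $\cC$ tends to zero. The same happens for
independent traces, although for $\beta=2$ the coefficients then have exactly
the covariance assumed in \cite{bbl}. We find the accuracy at which the roots
return to $\cC$. We also show that the instability disappears for $\beta>2$,
and for every $\beta$ if the width of the cutoff is proportional to $N$.

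In Section 4 we ask what can be extracted from the first $m$ traces of a
circular ensemble, and its determinant, by any method. We prove that $m=N/2$
is a sharp threshold for locating almost all levels. It is attained, in spite
of errors that tend to zero, by imposing unitarity instead of the functional
equation alone.

The proofs are in the appendices. They rest on the Verblunsky description of
the circular ensembles \cite{kn,cn} and on the known size of the maximum of a
log-correlated Gaussian field \cite{drz}. Two further ideas are borrowed. The
reduction of a truncated series to a weighted integral, by conditioning and
Parseval's identity, comes from the work of Harper \cite{harper} and Gerspach
\cite{ger} on random multiplicative functions. The analogue of our exponent
$\sqrt{2/\beta}-1$ appears in the moment estimates of \cite{ger}. Counting
real roots by the sign changes of a locally dominant term is the carrier wave
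method of \cite{bh,bhnn}.

\section{Secular Polynomials Built from Traces}

Let the levels $\theta_1,\ldots,\theta_N$ have a joint density proportional to
$\prod_{j<k}|e^{\ii\theta_j}-e^{\ii\theta_k}|^\beta$, where $\beta>0$ is
fixed. The secular polynomial and the traces are
\begin{equation}\label{P}
P(z)=\prod_{j=1}^N(1-ze^{-\ii\theta_j})
=\exp\Big(-\sum_{k\ge1}\frac{M_k}{k}z^k\Big),\qquad
M_k=\sum_{j=1}^Ne^{-\ii k\theta_j}.
\end{equation}
Let $\omega$ be the coefficient of $z^N$, which is the determinant up to a
sign. We regard it as known exactly. With the notation
$F^\#(z)=\omega z^N\overline{F(1/\bar z)}$, the self-inversive symmetry reads
$P^\#=P$.

To describe the cutoff, fix a smooth nonincreasing function $\chi$ with
$\chi(s)+\chi(-s)=1$ and $\chi(s)=0$ for $s\ge1$. For a width $W$ with
$1/2\le W\le N/10$ put
\begin{equation}\label{cut}
w_n=\chi\Big(\frac{n-N/2}{W}\Big),\qquad
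\cT\sum_nF_nz^n=\sum_nw_nF_nz^n,\qquad \ell=\log\frac NW .
\end{equation}
The value $W=1/2$ gives the usual sharp cutoff. Larger values give smoothed
cutoffs in the spirit of \cite{bk2}. From approximate traces $\tilde M_k$ we
form
\begin{equation}\label{Q}
A(z)=\exp\Big(-\sum_{k\ge1}\frac{\tilde M_k}{k}z^k\Big),\qquad
Q=\cT A+(\cT A)^\# .
\end{equation}
The polynomial $Q$ is self-inversive, has degree $N$, and involves only the
traces with $k<N/2+W$. If these are exact then $Q=P$, because
$w_n+w_{N-n}=1$. We consider two models.

\begin{itemize}
\item[(I)] {\sl Inaccurate traces.} Here $\tilde M_k=M_k-k\epsilon_k$. The
$\epsilon_k$ are centered circular complex Gaussian variables, independent of
each other and of the levels, with
\begin{equation}\label{noise}
\E|\epsilon_k|^2\le\frac{\delta^2}{N}\quad(k\le N/3),\qquad
\E|\epsilon_k|^2=\frac{\delta^2}{N}\quad(N/3<k\le N),
\end{equation}
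and $\epsilon_k=0$ for $k>N$. The number $\delta\in(0,1]$ may depend on $N$.
Thus $A=Pe^H$, where $H(z)=\sum\epsilon_kz^k$.

\item[(II)] {\sl Independent traces.} The $\tilde M_k$ are independent
centered circular complex Gaussian variables with $\E|\tilde M_k|^2=2k/\beta$,
and $\omega$ is independent of them and uniform on $\cC$. In this model we set
$\delta=1$.
\end{itemize}

In model I the short orbits may be exact. Independent displacements of the
levels by $\delta/N$ would change $M_k$ by about $\delta k/\sqrt N$, so
$\delta$ measures the error on the scale of the mean spacing. A fixed $\delta$
corresponds to the usual estimate of the semiclassical error for two degrees
of freedom (see the discussion in \cite{ps}). The variances in model II are
those given by the diagonal approximation and the sum rule of \cite{hoa}.

\section{The Effect of the Self-Inversive Symmetry}

\subsection{The radial distribution and the fraction of roots on $\cC$}

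We call $u=\frac N2\big|\log|z|\big|$ the depth of the point $z$. Let $\nu(u)$
be the fraction of the roots of $Q$ with depth at most $u$, so that
$\nu=\nu(0)$ is the fraction lying exactly on $\cC$. Let $\xi$ be a standard
real Gaussian variable. We denote by $\Psi_\beta$ the distribution function of
$\xi$ if $\beta<2$, and that of $|\xi|$ if $\beta=2$.

\begin{theorem}\label{t1}
Let $0<\beta\le2$ and $W=o(N)$. In model I, for any sequence
$\delta=\delta_N\in(0,1]$, and in model II,
\begin{equation}\label{law}
\sup_{u\ge0}\left|\,\nu(u)-\Psi_\beta\!\left(
\frac{u+\log(1/\delta)-(\sqrt{2/\beta}-1)\,\ell}{\sqrt{\ell/\beta}}\right)
\right|\longrightarrow0
\end{equation}
in probability as $N\to\infty$.
\end{theorem}

The proof is given in appendices A and B. Setting $u=0$ we obtain, up to terms
that tend to zero in probability,
\begin{align}
\nu&=\erf\frac{\log(1/\delta)}{\sqrt\ell}&&(\beta=2),\label{cue}\\
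\nu&=\frac12+\frac12\erf\frac{\log(1/\delta)-(\sqrt2-1)\ell}{\sqrt{2\ell}}
&&(\beta=1).\label{coe}
\end{align}

Consider first the sharp cutoff, for which $\ell=\log2N$. If $\delta$ is
fixed, then $\nu\to0$ and almost all levels are lost. In the unitary class one
has $\nu\to1$ if and only if $\log(1/\delta)/\sqrt{\log N}\to\infty$. In the
orthogonal class the transition occurs at $\delta=N^{-(\sqrt2-1)+o(1)}$. A
smoothing with $W=N^a$, $0<a<1$, only replaces $\log N$ by $(1-a)\log N$. The
decay in (\ref{cue}) is very slow, so there is no conflict with good results
at moderate $N$.

Consider next model II with $\beta=2$, the sharp cutoff and $N$ odd. After a
rotation that makes $\omega=1$,
$$
Q(z)=1+\sum_{n=1}^{N-1}a_nz^n+z^N,\qquad a_{N-n}=\bar a_n .
$$
Since $\E A(z)\overline{A(z')}=1/(1-z\bar z')$ and $\E A(z)A(z')=1$, the
coefficients with $1\le n<N/2$ are centered and satisfy
$\E a_n\bar a_{n'}=\delta_{nn'}$ and $\E a_na_{n'}=0$. Gaussian coefficients
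with these moments give the fraction $1/\sqrt3$ of \cite{bbl}. The actual
fraction tends to zero, and the depths of the roots follow a half-normal law
on the scale $\sqrt{\frac12\log N}$. The difference is due entirely to moments
of order higher than two.

\subsection{The stable cases}

We say that a random set of at most $N$ points of $\cC$ {\sl resolves the
spectrum} if, for every $\eta>0$, the fraction of the points $e^{\ii\theta_j}$
at arc distance more than $\eta/N$ from it tends to zero in probability.

\begin{theorem}\label{t2}
In model I let $\delta_N\to0$. Assume either that $\beta>2$, or that $\beta>0$
is arbitrary and $W/N$ is bounded away from zero. Then $\nu\to1$ in
probability, and the roots of $Q$ on $\cC$ resolve the spectrum.
\end{theorem}

If $\beta\le2$ and $W=o(N)$, Theorem \ref{t1} gives $\nu\to0$ even for
$\delta_N=1/\ell$. The two theorems therefore settle the stability of the rule
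(\ref{Q}) in model I. For $\beta\le2$ it withstands all vanishing errors if
and only if $W/N$ stays away from zero, that is, if and only if it uses orbits
longer than half the Heisenberg time by a fixed proportion. For $\beta=4$ no
smoothing is needed.

\subsection{The origin of the instability}

The following picture is a guide to the proofs. Truncating a series amounts to
a convolution on $\cC$ with a kernel that decays only as the inverse of the
distance, up to distances of order $1/W$. For exact traces the tails of the
two terms in (\ref{Q}) cancel. Errors spoil the cancellation, and the high
peaks of $|P|$ then contaminate distant points.

Within $e^t$ spacings of a typical point, the highest peak exceeds the local
value of $|P|$ by roughly $\exp(\sqrt{2/\beta}\,t+Y(t))$. Here $Y(t)$ is a
random walk of variance $t/\beta$, which records the mean of $\log|P|$ on that
scale. The kernel attenuates the peak by $e^{-t}$. The logarithm of the
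relative error is thus about
\begin{equation}\label{heur}
\Delta\simeq\log\delta+\max_{0\le t\le\ell}
\Big[\big(\sqrt{2/\beta}-1\big)t+Y(t)\Big].
\end{equation}
Where $\Delta<0$ the levels survive. Where $\Delta>0$ they are replaced by
roots of depth $\Delta$. The drift in (\ref{heur}) changes sign at $\beta=2$,
and at that value the maximum of the walk gives the half-normal law.

\section{The Effect of Unitarity}

\subsection{Half of the Heisenberg time is sufficient}

Theorem \ref{t1} might suggest that $N/2$ slightly inaccurate traces do not
contain the spectrum. They do contain it.

\begin{theorem}\label{t3}
Let $\beta>0$ and $\liminf m_N/N\ge1/2$. Let
$\hat\theta_1,\ldots,\hat\theta_N$ be real random variables, depending on the
levels in any way, with the same $\omega$ and with traces $\hat M_k$ such that
\begin{equation}\label{close}
\sum_{k=1}^{m_N}\frac{|\hat M_k-M_k|^2}{k^2}\longrightarrow0
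\quad\text{in probability.}
\end{equation}
Then the points $e^{\ii\hat\theta_j}$ resolve the spectrum.
\end{theorem}

Suppose that the data $\tilde M_k$ satisfy (\ref{close}) in place of
$\hat M_k$. This holds in model I whenever $\delta_N\to0$, but the errors need
be neither Gaussian nor independent of the spectrum. Choose $\hat\theta$ to
minimize $\sum_{k\le m_N}|\hat M_k-\tilde M_k|^2/k^2$ among all real
configurations with the given $\omega$. The true spectrum is a competitor, so
(\ref{close}) follows from the triangle inequality. For $\beta\le2$ and
$\delta_N=1/\log N$, for example, this fit recovers almost every level. The
sharp rule (\ref{Q}), given the same traces, loses almost every level.

The proof, in appendix C, uses the walk $Y$ again. Its large positive values
destroy the rule (\ref{Q}), and its large negative values force two unitary
spectra with nearly the same traces to agree.

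\subsection{Half of the Heisenberg time is necessary}

Fewer than $N/2$ traces leave some parameters free. This count does not by
itself exclude an approximate reconstruction, since unitarity could confine
the free parameters to a small region. The next result, also proved in
appendix C, excludes it.

\begin{theorem}\label{t4}
For all $\beta>0$ and $\varepsilon>0$ there is $\eta>0$ with the following
property. For large $N$, any $m$, and any measurable rule that assigns to
$(\omega,M_1,\ldots,M_m)$ a set of at most $N$ points of $\cC$, the
probability that more than $2m+\varepsilon N$ of the points $e^{\ii\theta_j}$
lie within arc distance $\eta/N$ of this set is at most $e^{-N}$.
\end{theorem}

By Theorems \ref{t3} and \ref{t4}, the spectrum of a circular ensemble can be
resolved from $\omega$ and the first $m_N$ traces if and only if
$\liminf m_N/N\ge1/2$.

\section{Concluding remarks}

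For the circular ensembles, half of the Heisenberg time is exactly the range
of traces needed to find the levels. In the orthogonal and unitary classes,
however, the self-inversive symmetry is not a stable way of using this
information. One must either impose unitarity in full, or extend the range by
a fixed proportion and smooth the cutoff, or reach the accuracy prescribed by
(\ref{cue}) and (\ref{coe}).

Theorems \ref{t1} and \ref{t2} concern Gaussian errors that are independent of
the spectrum. We make no claim about the errors of the trace formula for a
particular map. Errors that merely move the levels along $\cC$, for instance,
cause no loss of roots. We have not determined the rate at which $\nu$ tends
to zero for fixed $\delta$, nor whether the fit of Section 4.1 can be computed
efficiently.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

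\section{}

This appendix collects the estimates on the local size of $P$ and $A$.
Constants $C,c>0$ depend only on $\beta$ and $\chi$ and may change from line
to line. The symbols $O_P$ and $o_P$ denote bounds in probability, uniform in
the deterministic parameters. We put $\kappa=2/\beta$ and
$$
\gamma=\sqrt\kappa-1\quad(\beta\le2),\qquad
\gamma=(\kappa-1)/2<0\quad(\beta>2),\qquad L=\sqrt{\ell/\beta}.
$$

Let $\alpha_0,\alpha_1,\ldots$ be independent and rotation invariant, with
$|\alpha_j|^2$ of law Beta$(1,\beta(j+1)/2)$. Let $\omega$ be independent of
them and uniform on $\cC$. Define $\Phi_0=\Phi_0^*=1$ and
\begin{equation}\label{szego}
\Phi_{j+1}=z\Phi_j-\bar\alpha_j\Phi_j^*,\qquad
\Phi_{j+1}^*=\Phi_j^*-\alpha_jz\Phi_j .
\end{equation}
We use two known facts. First, $P=\Phi_{N-1}^*+\omega z\Phi_{N-1}$ has the law
of (\ref{P}) (\cite{kn}; see \cite[Section 1.2]{cn}). Second, almost surely
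$\Phi_j^*\to e^G$ locally uniformly in $|z|<1$, where the Taylor coefficients
of $G$ are independent centered circular Gaussian variables of variances
$\kappa/k$, $k\ge1$ \cite[Proposition 3.1]{cn}. We thus realize model I as
$A=Pe^H$ and model II as $A=e^G$, on one probability space.

The substitution $\alpha_j\to e^{\ii(j+1)x}\alpha_j$,
$\omega\to e^{\ii Nx}\omega$, $\epsilon_k\to e^{\ii kx}\epsilon_k$ preserves
the law. It replaces $z$ by $e^{\ii x}z$ in $\Phi_j^*$, $P$, $A$ and $Q$, so
it suffices to work near $z=1$. The polynomial $\Phi_j^*$ has no zero in
$|z|\le1$, and $b_j=z\Phi_j/\Phi_j^*$ is a Blaschke product of degree $j+1$.
Moreover
\begin{equation}\label{cj}
\Phi_{j+1}^*=\Phi_j^*(1-\alpha_jb_j),\qquad
c_j:=\E|\alpha_j|^2\le\sum_{l\ge1}\frac{\E|\alpha_j|^{2l}}{l}
=\frac{\kappa}{j+1}.
\end{equation}
Let $\cF_n$ be generated by $\alpha_0,\ldots,\alpha_{n-1}$. For $t\ge0$ define
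$$
n_t=\lfloor Ne^{-t}/5\rfloor,\qquad X(t)=\log|\Phi^*_{n_t}(1)|,\qquad
Y(t)=X(t)-X(0),\qquad \Phi=\Phi^*_{n_0}.
$$

\step{1} The mean of $|b_j'|$ on $\cC$ is $j+1$. By subharmonicity and
rotation invariance, $\E|b_j'(z)|\le j+1$ for $|z|\le1$. Hence
$$
\E|b_j(z)^l-b_j(1)^l|^2\le2l\,\E|b_j(z)-b_j(1)|\le2l(j+1)|1-z|.
$$
In the expansion $\log\Phi_n^*=-\sum_{j<n}\sum_{l\ge1}\alpha_j^lb_j^l/l$,
terms with different $(j,l)$ are orthogonal. Using (\ref{cj}) we obtain
\begin{equation}\label{cont}
\E|\log\Phi_n^*(z)-\log\Phi_n^*(1)|^2\le2\kappa n|1-z|,\qquad|z|\le1 .
\end{equation}

\step{2} Let $F$ be one of $\Phi$, $P$, $Pe^H$, $e^G$. Let $|z|\le1$, with
$|z|\le e^{-1/N}$ in the last case. Put $n=n_t$ and
$R=2+e^t/\max\{1,N(1-|z|)\}$. We claim that
\begin{equation}\label{cond}
\E\Big[\Big|\frac{F(z)}{\Phi_n^*(z)}\Big|^2\,\Big|\,\cF_n\Big]\le CR^\kappa,
\qquad
\E\Big[\,\Big|\log\Big|\frac{F(z)}{\Phi_n^*(z)}\Big|\Big|\;\Big|\,\cF_n\Big]
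\le C\log R .
\end{equation}
For $j\ge n$ let $x_j$ and $q_jx_j$ be the conditional means of
$|\Phi_j^*(z)|^2$ and $|z\Phi_j(z)|^2$. Then $q_j\le1$, and (\ref{szego})
gives
$$
x_{j+1}=x_j(1+c_jq_j),\qquad q_{j+1}\le|z|^2(q_j+c_j).
$$
Let $n'$ be the larger of $n$ and $\lceil N/\max\{1,N(1-|z|)\}\rceil$. We have
$\sum_{n\le j<n'}c_j\le\kappa\log R+C$. Indices $j\ge n'$ enter $F$ only when
$1-|z|\ge1/(2N)$, and then $n'(1-|z|)\ge1/2$. Since $c_j$ decreases, iterating
the inequality for $q_j$ gives in that case
$$
\sum_{j\ge n'}c_jq_j\le\frac{c_{n'}+\sum_{j\ge n'}c_j^2}{1-|z|^2}\le C .
$$
The first claim follows, using $|P|\le2|\Phi^*_{N-1}|$ and $\E|e^{H}|^2\le e$.
For the second, the logarithm $Z$ in (\ref{cond}) has conditional mean zero,
and for such a variable $\E|Z|=2\E Z_+\le\log(1+\E e^{2Z})$. For $F=e^G$ we
apply both arguments to $\Phi_j^*$ and use Fatou's lemma.

Combining (\ref{cont}) and (\ref{cond}),
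\begin{equation}\label{loc}
\E\big|\log|F(z)|-X(t)\big|\le C\log R\qquad\text{if }|1-z|\le e^t/N .
\end{equation}
Take $e^t=\max\{1,N|1-z|\}$ and apply (\ref{loc}) also to $\Phi(1)$. This
gives
\begin{equation}\label{loc0}
\E\big|\log|F(z)|-X(0)\big|\le C\log(2+N|1-z|).
\end{equation}
Finally, let $\mu$ be any deterministic finite positive measure carried by the
allowed points $z$. Then
\begin{equation}\label{mass}
\log\int|F|^2d\mu=\log\int|\Phi|^2d\mu+O_P(1).
\end{equation}
Both bounds come from (\ref{cond}) with $t=0$. The upper one is Markov's
inequality. The lower one is Jensen's inequality for the $\cF_{n_0}$-measurable
probability measure proportional to $|\Phi|^2d\mu$.

\step{3} Since $|b_j(1)|=1$, the variables $\log|1-\alpha_jb_j(1)|$ are
independent and centered. Their variances are
$1/(\beta(j+1))+O((j+1)^{-2})$ and their fourth moments are $O((j+1)^{-2})$.
So $Y$ has independent increments, with
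${\rm Var}(Y(t)-Y(t'))\le|t-t'|/\beta+C$ and with equality up to $O(1)$ for
$t,t'\le\log2N$. By the invariance principle, if $T\to\infty$ and
$T\le\log2N$, then $Y(T\tau)/\sqrt{T/\beta}$, $0\le\tau\le1$, converges to
Brownian motion. Kolmogorov's maximal inequality on dyadic ranges of $|t-t_0|$
gives, for each $a>0$ and uniformly in $t_0$,
\begin{equation}\label{drift}
\sup_{t\ge0}\big(|Y(t)-Y(t_0)|-a|t-t_0|\big)=O_P(1).
\end{equation}
Define
$$
\Xi=Y(\ell)\quad(\beta<2),\qquad \Xi=\max_{0\le t\le\ell}Y(t)\quad(\beta=2).
$$
If $\ell\to\infty$, the limiting distribution function of $\Xi/L$ is
$\Psi_\beta$. For $\beta=2$ this is the reflection principle.

\step{4} Fix an integer $p\ge\gamma+2$, put $\rho_0=e^{-2/N}$, and define
$$
\Lambda_F^2=N\int_{-\pi}^{\pi}
\frac{|F(\rho_0e^{\ii\phi})|^2\,d\phi}{(1+N|\phi|)^2(1+W|\phi|)^{2p}} .
$$
For each of the four functions $F$ we shall prove
\begin{align}
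\log\Lambda_F&\le X(0)+\gamma\ell+\Xi+C\log\ell+O_P(1)
&&\text{if }\beta\le2,\label{up}\\
\log\Lambda_F&\le X(0)+O_P(1)
&&\text{if $\beta>2$ or $\ell$ is bounded.}\label{upstable}
\end{align}
By (\ref{mass}) we may take $F=\Phi$. Let $K\ge2$. For an integer $i\ge0$ put
$K_i=K(1+i)^2$, $i'=i+2\log K_i$ and $n=n_{i'}$. Let $D_i$ be the disc with
center $1$ and radius $5e^i/N$.

If $n\ge1$, this radius is at most $1/(nK_i^2)$. At each point of the doubled
disc, the mean of $(\log|\Phi_n^*(z)|-X(i'))_+$ is then at most $C/K_i$. For
$|z|\le1$ this follows from (\ref{cont}), and for $|z|>1$ from
$|\Phi_n^*(z)|\le|z|^n|\Phi_n^*(1/\bar z)|$. By the sub-mean value inequality,
$|\Phi_n^*|\le e^{X(i')+1}$ on $D_i$, except on an $\cF_n$-measurable event of
probability at most $C/K_i$. For $n=0$ this is trivial.

Take $s=\min\{2,2/\sqrt\kappa\}$. For $|b|\le1$ the binomial series of
$(1-\alpha_jb)^{s/2}$ gives
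$\E|1-\alpha_jb|^s\le1+s^2c_j/4+C(j+1)^{-2}$. Therefore
$\E[|\Phi(z)|^s\,|\,\cF_n]\le Ce^{\kappa s^2i'/4}|\Phi_n^*(z)|^s$ for
$|z|\le1$. By Markov's inequality, except with probability $C/K_i$,
$$
I_i:=N^2\int_{D_i\cap\{1-4/N\le|z|\le1\}}|\Phi|^s\,d^2z
\le CK_i\exp\big(i+sX(i')+\kappa s^2i'/4\big).
$$
Now use the sub-mean value inequality on discs of radius $1/N$. On the arc
$|\phi|\le\min\{\pi,e^i/N\}$, both the supremum of
$|\Phi(\rho_0e^{\ii\phi})|^s$ and $N$ times its integral are at most $CI_i$.
Hence $N\int|\Phi(\rho_0e^{\ii\phi})|^2d\phi\le CI_i^{2/s}$ on this arc. Note
that $2/s+\kappa s/2=2+2\gamma$. Summing over $i$ we find that, except with
probability $C/K$,
$$
\Lambda_\Phi^2\le Ce^{2X(0)}\sum_{i\ge0}K_i^C
\exp\big(2[Y(i')+\gamma i-p(i-\ell)_+]\big).
$$
We may replace $i$ by $i'$ in the exponent at the cost of a power of $K_i$.

If $\beta>2$ or $\ell$ is bounded, then $\gamma t-p(t-\ell)_+$ is at most a
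constant minus $ct$, and (\ref{drift}) gives (\ref{upstable}). If $\beta\le2$,
then (\ref{drift}) with $t_0=\ell$ gives
$$
\sup_{t\ge0}\big[Y(t)+\gamma t-(p-1)(t-\ell)_+\big]\le\Xi+\gamma\ell+O_P(1).
$$
Since $\sum_iK_i^Ce^{-2(i-\ell)_+}\le C(K\ell)^{C}$, we obtain (\ref{up}).

\step{5} For the opposite bound let $\beta\le2$ and $\ell\to\infty$. Put
$h=\ell^2/N$ and $\rho=e^{-h}$. For deterministic $t$ with
$3\log\ell\le t\le\ell-\log\ell$ we claim that, in both models,
\begin{equation}\label{low}
\frac12\log\Big(N\int_0^{e^t/N}|A(\rho e^{\ii\phi})|^2d\phi\Big)
\ge X(t)+(1+\gamma)t-C\log\ell-O_P(1).
\end{equation}
By (\ref{mass}) we may take $A=e^G$. Let $r=\exp(-e^t/N)$ and
$n=\lfloor e^t/\ell^2\rfloor$, and define
$$
\varphi_v=\frac{\sqrt\beta}{h}\int_{vh}^{(v+1)h}
\re\big[G(\rho e^{\ii\phi})-G(r)\big]\,d\phi,\qquad0\le v<n .
$$
The covariance of $\re G$ is $-\beta^{-1}\log|1-z\bar z'|$. For the angles
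that occur here, $|1-\rho^2e^{\ii(\phi-\phi')}|\asymp h+|\phi-\phi'|$ and
$|1-r\rho e^{\ii\phi}|\asymp1-r^2\asymp nh$. Hence
$$
{\rm Cov}(\varphi_v,\varphi_{v'})=\log n-\log_+|v-v'|+O(1).
$$
By \cite[Theorem 1.2]{drz}, centered Gaussian vectors with such a covariance
satisfy
$$
\max_v\varphi_v=\sqrt2\log n-\tfrac{3}{2\sqrt2}\log\log n+O_P(1).
$$
Apply Jensen's inequality on the interval where the maximum is attained. The
left side of (\ref{low}) is then at least
$\re G(r)+\beta^{-1/2}\max_v\varphi_v$. Finally $\re G(r)=X(t)+O_P(1)$ by
(\ref{loc}), and $\sqrt{2/\beta}=1+\gamma$.

\step{6} We also need four elementary facts about the levels. Let $V$ be the
modulus of the Vandermonde determinant of the $e^{\ii\theta_j}$. Hadamard's
inequality gives $V\le N^{N/2}$. The mean of $V^\beta$ for independent uniform
angles is $\Gamma(1+\beta N/2)/\Gamma(1+\beta/2)^N$ \cite{mehta}. So the
density of the ensemble with respect to independent uniform angles is at most
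\begin{equation}\label{dens}
C^N\big(V/N^{N/2}\big)^\beta\le C^N .
\end{equation}

\begin{itemize}
\item[(a)] Except with probability $e^{-2N}$,
\begin{equation}\label{good}
V\ge c^NN^{N/2}\qquad\text{and}\qquad\sum_{k=1}^N|M_k|^2/k\le CN .
\end{equation}
The first inequality follows from (\ref{dens}). It implies the second: with
$r=e^{-1/N}$, the bound $|1-re^{\ii x}|\ge\sqrt r\,|1-e^{\ii x}|$ gives
$$
\sum_{k\ge1}\frac{r^k|M_k|^2}{k}
=-\sum_{j,j'}\log|1-re^{\ii(\theta_j-\theta_{j'})}|
\le N\log N+CN-2\log V .
$$

\item[(b)] For every $\varepsilon>0$ and every sufficiently small $\eta>0$, the
following holds with probability tending to one. In any partition of $\cC$
into cells of length at most $\eta/N$, at most $\varepsilon N$ levels share
their cell with another level. Indeed, otherwise at least $\varepsilon N/2$
levels lie within $\eta/N$ of a level of smaller index. By (\ref{dens}) this
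has probability at most $(2C)^N\eta^{\varepsilon N/2}$.

\item[(c)] The number of levels in a fixed arc of length $y/N$ differs from
$y/2\pi$ by a variable of mean square at most $C(1+y)$. Indeed, the difference
is $-1/\pi$ times the increment of ${\rm Im}\log P$ along the arc. We apply
(\ref{cont}) and note that
$|{\rm Im}\log(1+\omega b_{N-1})|\le\pi/2$.

\item[(d)] Let $\hat P$ be a polynomial with $\hat P^\#=\hat P$. If an arc
contains exactly one level, and $|\hat P-P|<|P|$ at both of its ends, then it
contains a root of $\hat P$. The reason is that the real function
$\omega^{-1/2}e^{-\ii Nx/2}\hat P(e^{\ii x})$ changes sign on the arc.
\end{itemize}

\section{}

Here we prove Theorems \ref{t1} and \ref{t2}. We first find the size of $Q$
near a typical point of $\cC$. We then exhibit roots in each small sector, and
check that they account for almost all of the $N$ roots.

\step{1} Let $F=\sum_jF_jz^j$ be holomorphic in $|z|<1$. For $k\in\mathbb Z$
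define the finite sum
$$
v_k^F(z)=\sum_{j\ge0}w_{j+k}F_jz^{j+k},
$$
so that $v_k^F=\cT(z^kF)$ for $k\ge0$. The numbers $\pi_n=w_n-w_{n+1}$ form a
probability distribution on $|n-N/2|\le W+1$. Put
$$
\Pi(y)=\sum_n\pi_ny^n,\qquad \cK(y)=\frac{\Pi(y)}{1-1/y}.
$$
Then $\cK(y)$ equals $\sum_{n\in\mathbb Z}w_ny^n$ for $|y|>1$, and
$\sum_{n\in\mathbb Z}(w_n-1)y^n$ for $|y|<1$. Expand $F(\zeta)\cK(z/\zeta)$ in
powers of $\zeta$ on a circle $|\zeta|=\varrho<1$ with $\varrho\ne|z|$.
Parseval's identity gives
\begin{equation}\label{pars}
\sum_{k\in\mathbb Z}\big|v_k^F(z)-{\bf 1}_{|z|<\varrho}\,z^kF(z)\big|^2
\varrho^{-2k}
=\int_{-\pi}^\pi|F(\varrho e^{\ii\phi})|^2\,
\big|\cK(ze^{-\ii\phi}/\varrho)\big|^2\frac{d\phi}{2\pi}.
\end{equation}
The $p$-th differences of $\pi_n$ have absolute sum at most $CW^{-p}$.
Summation by parts gives the first of the bounds
\begin{align}
|\cK(y)|&\le\frac{C|y|^{N/2}}{|1-y|(1+W|1-y|)^p}
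&&\text{if }\big|\log|y|\big|\le1/W,\label{Kup}\\
|\cK(y)|&\ge\frac{c|y|^{N/2}}{|1-y|}&&\text{if }|1-y|\le c/W.\label{Klow}
\end{align}
The second holds because $y^{n-N/2}$ is then close to $1$ whenever
$\pi_n\ne0$.

From now on either $z=1$, or $\ell$ is large and $|1-z|\le2\ell^2/N$. Note
that $W\ell^2/N=\ell^2e^{-\ell}$ is small in the second case. Suppose also that
$|z|\ge1$ or $|z|\le e^{-4/N}$. For $y=ze^{-\ii\phi}/\rho_0$ we then have
$N|1-y|\ge1$ and $|\phi|\le C(|1-y|+|1-z|)$. So (\ref{pars}) and (\ref{Kup})
give
\begin{equation}\label{vup}
\sum_{k\in\mathbb Z}\big|v_k^F(z)-{\bf 1}_{|z|<\rho_0}\,z^kF(z)\big|^2
\rho_0^{-2k}\le C(1+N|1-z|)^C\,|z|^N\,N\Lambda_F^2 .
\end{equation}

\step{2} We next bound $Q$ from above. Put $(P_0,P_1)=(P,0)$ in model I and
$(P_0,P_1)=(\Phi^*_{n_0},\Phi_{n_0})$ in model II. Thus $|P_1|\le|P_0|$ in the
unit disc. We claim that
\begin{equation}\label{expand}
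A=P_0+\sum_{k\ge1}z^k(U_kP_0+U_k'P_1),\qquad
\E|U_k|^2+\E|U_k'|^2\le\frac{C\delta^2}{N}\quad(1\le k\le N),
\end{equation}
where each of the families $(U_k)$, $(U_k')$ is orthogonal and independent of
$(P_0,P_1)$. We use the fact that, for $k\ge1$, the coefficient of $x^k$ in
$\exp(ax/(1-x))$ is $\sum_{l\ge1}\binom{k-1}{l-1}a^l/l!\le ae^{ak}$.

In model I, $U_k'=0$ and the $U_k$ are the coefficients of $e^H$. The identity
$$
\E\,e^{H(z)}\overline{e^{H(z')}}=\exp\sum_k\E|\epsilon_k|^2(z\bar z')^k
$$
proves the claim, with $a=\delta^2/N$.

In model II, iterate (\ref{szego}) from the index $n_0$. The factor that
multiplies $P_0$ is the sum of the monomials
$\prod_l\bar\alpha_{i_l}\alpha_{j_l}z^{j_l-i_l}$ with
$n_0\le i_1<j_1<i_2<j_2<\cdots$. The factor that multiplies $P_1$ is a sum of
such monomials preceded by $-\alpha_{j_0}z^{j_0-n_0+1}$, with
$n_0\le j_0<i_1$. Distinct monomials are orthogonal, and
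$\sum_{i\ge n_0}c_ic_{i+d}\le\kappa^2/n_0$ for every $d\ge1$. Take
$a=\kappa^2/n_0$. The generating functions of $\E|U_k|^2$ and $\E|U_k'|^2$ are
then dominated, coefficient by coefficient, by
$$
\exp\frac{ax}{1-x}\qquad\text{and}\qquad
\frac{\kappa}{n_0}\,\frac{x}{1-x}\,\exp\frac{ax}{1-x}.
$$
In particular the sums defining $U_k$ and $U_k'$ converge in mean square, and
(\ref{expand}) follows.

We now have $Q=\cT P_0+(\cT P_0)^\#+\mathcal E+\mathcal E^\#$, where
$\mathcal E=\sum_{k=1}^N(U_kv_k^{P_0}+U_k'v_k^{P_1})$. The first two terms add
up to $P_0$ in model I, and to $P_0+\omega z^{N-n_0}P_1$ in model II. Let
$|z|=e^{-2u/N}$ with $u\ge2$, and $|1-z|\le\ell^2/N$. Apply (\ref{vup}) at $z$
for $\mathcal E$, and at $1/\bar z$ for $\mathcal E^\#$. Since
$\sum_{k\ge1}|z|^{2k}\le N/(4u)$ and $|z|^{2(N-n_0)}\le C/u$, we get
\begin{equation}\label{Qup}
\E\big[|Q(z)-P_0(z)|^2\,\big|\,P_0\big]
\le C(1+N|1-z|)^C\delta^2e^{-2u}\Lambda_{P_0}^2+\frac Cu|P_0(z)|^2 .
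\end{equation}
In model I the same bound holds on $\cC$, with $u=0$ and without the last
term.

\step{3} Theorem \ref{t2} follows at once. Under its assumptions,
(\ref{Qup}), (\ref{upstable}) and (\ref{loc0}) give
$|Q(1)-P(1)|=O_P(\delta)|P(1)|$. Divide $\cC$ into $\lceil2\pi N/\eta\rceil$
equal cells. By rotation invariance, the mean number of end points at which
$|Q-P|\ge|P|$ is $o(N)$. Let $\eta$ be as small as fact (b) requires. By (b)
and (d), with probability tending to one, all but $2\varepsilon N$ levels are
alone in a cell that contains a root of $Q$. Both $\varepsilon$ and $\eta$ can
be taken arbitrarily small.

\step{4} For the rest of this appendix $\beta\le2$ and $\ell\to\infty$. Put
$$
u_0=\gamma\ell+\log\delta,\qquad\Delta=u_0+\Xi .
$$
We bound $|Q(z)|$ from below, for $z$ as in (\ref{Qup}). Write $y=1/\bar z$
and $v_k=v_k^A$. In model II let $\epsilon_k$ denote the $k$-th coefficient of
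$G$. Its variance is at least $1/N$ for $k\le N$.

Condition on $\omega$ and on the coefficients of $\log A$ of index at most
$N/3$, and in model I also on $P$. Since $N/2+W<2N/3$, the truncation $\cT A$
is an affine function of the independent Gaussian variables $\epsilon_k$,
$N/3<k\le N$. The coefficient of $\epsilon_k$ is $v_k$. It involves only
coefficients of $A$ of index below $N/3$, so it is fixed by the conditioning.
Hence $Q(z)$ is conditionally a Gaussian vector in the plane, of total
variance
\begin{equation}\label{sigma}
\sigma^2\ge\frac{\delta^2}{N}\,|z|^{2N}\sum_{k>N/3}|v_k(y)|^2 .
\end{equation}
Its real or its imaginary part has variance at least $\sigma^2/2$. Whatever
its mean, $\log|Q(z)|\ge\log\sigma-O_P(1)$.

Let $3\log\ell\le t\le\ell-\log\ell$, and use (\ref{pars}) at $y$ with
$\varrho=\rho=e^{-\ell^2/N}$. For $0\le\phi\le e^t/N$ we have
$|1-ye^{-\ii\phi}/\rho|\le2e^t/N\le2/(W\ell)$. By (\ref{Klow}) and
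(\ref{low}),
\begin{equation}\label{vlow}
\sum_{k\in\mathbb Z}|v_k(y)|^2\rho^{N-2k}
\ge N|y|^N\exp\big(2[X(t)+\gamma t-C\log\ell-O_P(1)]\big).
\end{equation}
For $k\le N/3$ we have $\rho^{N-2k}\le Ce^{-\ell^2/3}\rho_0^{-2k}$. By
(\ref{vup}) and (\ref{up}), these terms contribute at most
$N|y|^N\exp(2X(0)-\ell^2/3+O_P(\ell))$, which is negligible in (\ref{vlow}).
The other nonzero terms have $k<N/2+W$, and for them
$\rho^{N-2k}\le\rho^{-2W}\le C$. Since $|z|^{2N}|y|^N=e^{-2u}$, we conclude
from (\ref{sigma}) that
$$
\log|Q(z)|\ge X(0)+\log\delta-u+Y(t)+\gamma t-C\log\ell-O_P(1).
$$
For $\beta<2$ take $t=\ell-\log\ell$. For $\beta=2$ take the best of the
values $t=a\ell/q$, $1\le a<q$, and let $q\to\infty$ after $N\to\infty$, using
the invariance principle. In both cases, as $\log\ell=o(L)$,
\begin{equation}\label{Qlow}
\log|Q(z)|\ge X(0)+\Delta-u-o_P(L).
\end{equation}

Suppose now that $u\to\infty$. By (\ref{Qup}) and (\ref{up}),
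$$
|Q(z)-P_0(z)|\le e^{X(0)+\Delta-u+o_P(L)}+o_P(1)|P_0(z)|,
$$
while $\log|P_0(z)|=X(0)+o_P(L)$ by (\ref{loc0}). This determines $\log|Q(z)|$
when $\Delta-u\le-\varepsilon L$, and bounds it from above in all cases.
Together with (\ref{Qlow}) it gives
\begin{equation}\label{size}
\log|Q(z)|=X(0)+(\Delta-u)_++o_P(L).
\end{equation}

\step{5} Divide $\cC$ into $J=\lfloor N/L\rfloor$ equal arcs, called blocks,
one of them centered at $1$. For a block $B$, define $\Xi_B$ and
$\Delta_B=u_0+\Xi_B$ as above, with its center in place of $1$. We claim that
the empirical distribution function of the $\Xi_B/L$ converges in probability
to $\Psi_\beta$.

Its mean converges, by step 3 of appendix A. Up to an error of at most
$\varepsilon L$, outside an event of probability $\varepsilon$, the variable
$\Xi$ is a maximum of a bounded number of values $Y(t)$. By (\ref{loc}),
$$
Y(t)=\re G(e^{-e^t/N})-\re G(e^{-1/N})+O_P(1).
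$$
For two blocks whose distance is bounded below, the cross-covariances of the
corresponding Gaussian variables are $O(1)=o(L^2)$. The two variables
$\Xi_B/L$ are therefore asymptotically independent. Chebyshev's inequality
proves the claim. The convergence is uniform because $\Psi_\beta$ is
continuous.

\step{6} We count the roots away from $\cC$. Fix $\varepsilon>0$. By passing to
subsequences we may assume that $u_0/L$ tends to a limit
$\lambda\in[-\infty,\infty]$. If $\lambda=-\infty$, the proportion of blocks
with $\Delta_B>-\varepsilon L$ tends to zero, and this step is not needed.
Otherwise consider, on the domain $\re s>-\lambda$, the subharmonic function
$$
f(s)=\frac{\log|Q(z(s))|-X(0)}{L},\qquad z(s)=e^{-2(u_0+Ls)/N}.
$$
On compact subsets the depth $u_0+L\re s$ tends to infinity, and
$|1-z(s)|\le\ell^2/N$ for large $N$. By (\ref{size}) and Fubini's theorem, the
difference
\begin{equation}\label{diff}
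f(s)-(\Xi/L-\re s)_+
\end{equation}
tends to zero in measure on compact sets, in probability.

Moreover $f\le O_P(1)$ on each compact set. Indeed, (\ref{loc0}) and the
sub-mean value inequality give $\log|P_0(z(s))|\le X(0)+O_P(\log\ell)$ there.
It then suffices to integrate (\ref{Qup}) over a slightly larger compact set,
to use (\ref{up}), and to apply the sub-mean value inequality to
$|Q-P_0|^2$.

A sequence of subharmonic functions that is locally uniformly bounded above
either tends to $-\infty$ locally uniformly, or has a subsequence converging
in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{hor}. Since $\Xi/L$ is tight, it
follows that (\ref{diff}) tends to zero in $L^1_{\rm loc}$, in probability.
Take Laplacians and divide by $2\pi$. From $f$ we get $1/L$ times the counting
measure of the roots. From $(\Xi/L-\re s)_+$ we get $1/2\pi$ times the length
measure on the line $\re s=\Xi/L$. The sector of the central block corresponds
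to $|{\rm Im}\,s|<\pi/2+o(1)$.

So, on the event $\Delta\ge\varepsilon L$, this sector contains
$(\frac12+o_P(1))L$ roots inside $\cC$ whose depth is within
$\varepsilon L/2$ of $\Delta$. By symmetry it contains as many outside $\cC$.
By rotation invariance, the same holds for all but $o_P(J)$ of the blocks with
$\Delta_B\ge\varepsilon L$.

\step{7} We count the roots on $\cC$ in the blocks with
$\Delta_B\le-\varepsilon L$. In model II there are only $o_P(J)$ such blocks,
because $\Delta\ge0$ for $\beta=2$ and $u_0/L\to\infty$ for $\beta<2$. In
model I, take $\eta$ as in fact (b), and divide each block into equal cells of
length between $\eta/2N$ and $\eta/N$. Let $z$ be an end point of a cell of
the central block. By (\ref{Qup}), (\ref{up}) and (\ref{loc0}),
$$
\log|Q(z)/P(z)-1|\le\Delta+o_P(L),
$$
uniformly in the choice of $z$. Hence the blocks with
$\Delta_B\le-\varepsilon L$ contain in total only $o_P(N)$ end points at which
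$|Q-P|\ge|P|$. By (c), the number of levels in a block differs from $L$ by
$o(L)$ in mean. By (b) and (d), these blocks contain $L$ roots each on $\cC$,
up to a total deficit of $\varepsilon N+o_P(N)$.

By step 5, the blocks with $|\Delta_B|<\varepsilon L$ form a proportion
$O(\varepsilon)+o_P(1)$. We have thus located $N-O(\varepsilon N)-o_P(N)$
roots, and $Q$ has only $N$ roots. Using step 5 once more,
$$
\nu(u)=\Psi_\beta\big((u-u_0)/L\big)+O(\varepsilon)+o_P(1)
$$
uniformly in $u\ge0$. Since $\varepsilon$ is arbitrary, Theorem \ref{t1}
follows.

\section{}

We prove Theorem \ref{t3} in steps 1 to 3, and Theorem \ref{t4} in steps 4 and
5.

\step{1} We may assume that $N/3\le m\le N/2$ and $m/N\to1/2$. There is a
deterministic sequence $d_N\to0$ such that, with probability tending to one,
the sum in (\ref{close}) is at most $d_N^2$ and (\ref{good}) holds. In this
step and the next we work on that event. The Fej\'er kernel is nonnegative, so
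for every integer $k_0$
$$
\sum_{|k|\le m}\Big(1-\frac{|k|}{m}\Big)|\hat M_{k_0+k}|^2
\le\sum_{|k|\le m}\Big(1-\frac{|k|}{m}\Big)|\hat M_k|^2\le CN^2 .
$$
The first inequality uses the reality of the $\hat\theta_j$. It follows that
$\sum_{k>m}|\hat M_k|^2/k^2\le C$, and likewise for $M_k$. Let $\hat P$ be the
polynomial (\ref{P}) formed with the $\hat\theta_j$, and put
$$
D(z)=\log\frac{\hat P(z)}{P(z)}=\sum_{k\ge1}\frac{M_k-\hat M_k}{k}z^k .
$$
Choose $T\to\infty$ so slowly that $T\le\log N$, $d_N^2\exp(e^T)\le1$ and
$e^T(1-2m/N)\le1$. For $\exp(-e^T/N)\le|z|<1$ we then have
\begin{equation}\label{D}
|z|^{-N}\int_0^{2\pi}|D(ze^{\ii x})|^2\frac{dx}{2\pi}
\le|z|^{-N}d_N^2+C|z|^{2m-N}\le C .
\end{equation}

\step{2} For real $x$, consider the subharmonic function
$$
g(\zeta)=\log\big|e^{-N\zeta/2}(\hat P-P)(e^{\ii x+\zeta})\big| .
$$
The two polynomials have the same $\omega$, so $g(-\bar\zeta)=g(\zeta)$. Hence
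$g(0)$ is at most the mean of $g$ over the half circle $|\zeta|=e^t/N$,
$\re\zeta<0$. We denote this mean by $\langle\cdot\rangle_t$. On the half
circle put $z=e^{\ii x+\zeta}$. The bound $|e^D-1|\le|D|e^{|D|}$ gives
$g\le\log|P(z)|+2|z|^{-N/2}|D(z)|$. Therefore
\begin{equation}\label{sub}
\log\Big|\frac{\hat P(e^{\ii x})}{P(e^{\ii x})}-1\Big|\le Z_t(x)+S_t(x),
\end{equation}
where
$$
Z_t(x)=\langle\log|P(z)|\rangle_t-\log|P(e^{\ii x})|,\qquad
S_t(x)=2\big\langle|z|^{-N/2}|D(z)|\big\rangle_t .
$$
By (\ref{D}), $\int_0^{2\pi}S_t\,dx\le C$ for $0\le t\le T$.

\step{3} The variable $Z_t(x)$ depends on $P$ only. At $x=0$, the number $R$
in (\ref{loc}) is at most $2+2/|\cos\arg\zeta|$, and the logarithm of this
bound is integrable over the half circle. So (\ref{loc}) and (\ref{loc0}) give
$\E|Z_t(0)-Y(t)|\le C$.

Fix an integer $q$. By (\ref{sub}), up to a null set, the set of $x$ where
$|\hat P-P|\ge|P|$ is contained in
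$$
\Big\{\min_{1\le a\le q}Z_{aT/q}>-T^{1/4}\Big\}\ \cup\
\bigcup_{a=1}^q\big\{S_{aT/q}\ge T^{1/4}\big\}.
$$
The sets in the union over $a$ have total measure at most $CqT^{-1/4}$. By
rotation invariance and the invariance principle, the mean normalized measure
of the first set tends to the probability that a Brownian motion is positive
at all the times $1/q,2/q,\ldots,1$. This tends to zero as $q\to\infty$.

So the measure of the set where $|\hat P-P|\ge|P|$ tends to zero in
probability. Divide $\cC$ into $\lceil2\pi N/\eta\rceil$ equal cells. By
averaging over rotations, we can place the partition so that only $o_P(N)$ end
points lie in that set. Facts (b) and (d) of appendix A now prove Theorem
\ref{t3}.

\step{4} For Theorem \ref{t4} we may assume that $n=2m+1\le N$. For
$S\subset\{1,\ldots,N\}$, let $V_S$ be the modulus of the Vandermonde
determinant of the $e^{\ii\theta_j}$, $j\in S$. Laplace's expansion along the
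first $n$ rows gives $V\le\sum_{|S|=n}V_SV_{S^c}$, and
$V_{S^c}\le N^{(N-n)/2}$. So on the event (\ref{good}) there is a set $S$ of
size $n$ with
\begin{equation}\label{VS}
V_S\ge c^NN^{n/2}.
\end{equation}
For a fixed $S$ consider the map
$$
(\theta_1,\ldots,\theta_N)\longmapsto
\big(\arg\omega,\ \tau_1,\ldots,\tau_m,\ (\theta_j)_{j\notin S}\big),
\qquad\tau_k=M_k/k .
$$
Up to a sign, its Jacobian is the determinant with rows $1$, $\cos k\theta_j$,
$\sin k\theta_j$, where $1\le k\le m$ and $j\in S$. Its modulus is
$2^{-m}V_S$.

The map is at most $n!$ to one. Indeed, the image determines the first $m$
power sums of the $e^{-\ii\theta_j}$, $j\in S$, and their product. By Newton's
identities and the self-inversive symmetry, it determines their secular
polynomial, which has degree $2m+1$.

\step{5} Let $\Omega_S$ be the set of configurations for which (\ref{good})
and (\ref{VS}) hold, and more than $2m+\varepsilon N$ levels lie within
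$\eta/N$ of the predicted set. We bound the volume of its image. By
(\ref{good}), $\tau$ lies in the ellipsoid $\sum k|\tau_k|^2\le CN$. Since
$N^m/m!\le e^N$, this ellipsoid has volume
$$
\frac{(\pi CN)^m}{(m!)^2}\le C^NN^{-m}.
$$
Given $\omega$ and $\tau$, the predicted set is fixed, and its
$\eta/N$-neighbourhood has length at most $2\eta$. At least
$\varepsilon N-1$ of the coordinates $\theta_j$, $j\notin S$, must lie in it.
For $\eta\le1/2$ these coordinates therefore fill a volume of at most
$C^N\eta^{\varepsilon N-1}$. The change of variables formula gives
$$
{\rm vol}(\Omega_S)\le n!\cdot C^NN^{-n/2}\cdot C^NN^{-m}\cdot
C^N\eta^{\varepsilon N-1}\le C^N\eta^{\varepsilon N-1},
$$
because $n!\le N^n$ and $n-n/2-m=1/2$. Sum over the at most $2^N$ sets $S$ and
use (\ref{dens}). The probability in Theorem \ref{t4} is then at most
$e^{-2N}+C^N\eta^{\varepsilon N-1}$, which is below $e^{-N}$ when $\eta$ is
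small and $N$ is large.

\end{document}
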